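# Minimax Policies for Bandits against Slowly Reacting Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how the minimax pseudo-regret of the adversarial bandit game, with $K$ arms and $n$ rounds, depends on the number $d$ of rounds that the adversary needs to react to the forecaster's decisions. Audibert and Bubeck (2010) proved that its order is $\sqrt{nK}$, and later work reduced their upper bound to $\sqrt{2nK}$. We identify the leading constant in two regimes, as $K$ and $n/K$ tend to infinity. Against fast adversaries the minimax pseudo-regret is asymptotic to $\sqrt{nK}$. Against slow adversaries with $d=o(n)$ it is asymptotic to $\sqrt{nK/2}$. For long horizons, the transition takes place at $d=n/K$, up to a polylogarithmic factor in $K$.

The second value is attained by a new forecaster, Screened INF, whose tests finish before the adversary can respond to them. Its guarantee also covers oblivious adversaries.

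**Keywords:** adversarial bandits, minimax constant, non-oblivious adversary, implicitly normalized forecaster, branching process.

## 1. Introduction

We first describe the game and a family of adversaries that links the oblivious ones to the general ones. We then review the existing bounds and state our result.

### 1.1 The Game and the Pseudo-regret

Let $n\ge K\ge2$. In round $t=1,\dots,n$, the forecaster selects a possibly random arm $I_t\in\{1,\dots,K\}$ while the adversary selects gains $g_t\in[0,1]^K$. Only $g_{I_t,t}$ is revealed. The regret and the pseudo-regret are
$$R_n=\max_i\sum_{t=1}^n(g_{i,t}-g_{I_t,t}),\qquad \overline R_n=\max_i\mathbb E\sum_{t=1}^n(g_{i,t}-g_{I_t,t}).$$
Asymptotic statements refer to an arbitrary sequence of games with $K\to\infty$ and $n/K\to\infty$. We write
$$\mu_{i,t}=2g_{i,t}-1\in[-1,1],\qquad W=\sqrt{nK},\qquad \Delta=\sqrt{K/n}.$$
Thus $W=n\Delta=K/\Delta$, and regrets measured with $\mu$ are twice those measured with $g$.

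### 1.2 Fast and Slow Adversaries

An adversary has *delay* $d\ge1$ if $g_t$ is a function of $I_1,\dots,I_{t-d}$ and of its private randomization. Delay $1$ gives the general (non-oblivious) adversary, and delay $n$ gives the oblivious one. The forecaster's own feedback is never delayed.

Let $\mathcal R(n,K,d)$ be the infimum over forecasters of the supremum of $\overline R_n$ over adversaries with delay $d$. This quantity is nonincreasing in $d$.

### 1.3 Earlier Bounds

Auer et al. (2002) proved a lower bound of $\sqrt{nK}/20$ and an upper bound of order $\sqrt{nK\log K}$. Audibert and Bubeck (2010, Theorem 11) removed the logarithm: their Poly INF forecaster satisfies $\overline R_n\le8\sqrt{nK}$ against any adversary. The best constant that we know of in the literature is that of Lattimore and Szepesvári (2019), who obtained $\sqrt{2nK}$ by minimax duality. Zimmert and Lattimore (2019) gave an efficient policy with the bound $\sqrt{2nK}+48K$.

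Restricted non-oblivious adversaries have been studied for the policy regret (Arora et al., 2012). There the adversary remembers only the recent decisions, whereas here it is the recent decisions that are hidden. Obliviousness is also known to help when tracking an unknown number of switches (Marinov and Zimmert, 2021; Zhang, 2026).

### 1.4 Contributions

**Theorem 1** *Let $K\to\infty$ and $n/K\to\infty$, and set $\Lambda=\min(K,\log(n/K))$.*

*(i) If $d=o(n/K)$, then $\mathcal R(n,K,d)=(1+o(1))\sqrt{nK}$.*

*(ii) If $d\ge n(\log\Lambda)^5/\Lambda$, then $\mathcal R(n,K,d)\le(1+o(1))\sqrt{nK/2}$. If moreover $d=o(n)$, then*
$$\mathcal R(n,K,d)=(1+o(1))\sqrt{nK/2}.$$

When $n\ge Ke^K$, the condition in (ii) reads $d\ge(n/K)(\log K)^5$. In particular this applies when $n$ tends to infinity before $K$ does. The critical delay is then, up to logarithmic factors, the average number of plays per arm.

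| Adversary | Earlier upper bound | New lower bound | New upper bound |
|---|---|---|---|
| $d=o(n/K)$ | $\sqrt2$ | $1$ | $1$ |
| $n(\log\Lambda)^5/\Lambda\le d=o(n)$ | $\sqrt2$ | $1/\sqrt2$ | $1/\sqrt2$ |
| Oblivious | $\sqrt2$ | | $1/\sqrt2$ |

Table 1: Leading constants in front of $\sqrt{nK}$.

For oblivious adversaries the upper bound also holds for $\mathbb ER_n$, as one sees by conditioning on the gains. We do not determine the constant when $d$ is of order $n$, which includes the oblivious case, nor between the ranges of (i) and (ii). We make no attempt to optimize the speed of convergence.

### 1.5 Outline

Section 2 presents a version of Poly INF and proves the upper bound in (i). Section 3 introduces Screened INF, which gives the upper bound in (ii). Appendix A analyzes the update common to both policies. Appendix B contains the two lower bounds, and Appendix C contains the analysis of Screened INF.

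## 2. An Implicitly Normalized Forecaster with Two Exponents

We describe INF through its *gaps* $w_i>0$, the differences between the normalization constant and the estimated cumulative rewards. For $w\in(0,\infty)^K$ define
$$S_r=\sum_iw_i^{-r},\qquad \Gamma=\frac1{S_2},\qquad F=\Gamma S_1,\qquad p_i=\frac{w_i^{-2}}{S_2},\qquad \tilde p_i=\frac{w_i^{-3}}{S_3}.$$
The distribution $p$ is that of Poly INF with exponent $2$. Exploring with $p$ while exploiting with $\tilde p$ is an idea of Rouyer and Seldin (2020). Centering the rewards to reduce the variance comes from Zimmert and Lattimore (2019).

> Parameters: $\alpha\in(0,1]$, $\delta>0$ and $b>0$.
>
> (1) At most one arm is sampled, arm $i$ with probability $\alpha p_i$.
>
> (2) Arm $i$ is *near* if $w_i\le\delta\alpha\Gamma$, and *far* otherwise. Set $v_i=\mu_i\mathbb 1\{i\text{ is sampled}\}/(\alpha p_i)$ for near arms and $v_i=1$ for far arms.
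>
> (3) Set $w_i'=w_i-v_i+c$, where $c$ is the unique number for which all $w'_i$ are positive and $\Gamma(w')=\Gamma(w)-b$.

Figure 1: One update of the gaps, for a reward vector $\mu\in[-1,1]^K$.

Note that $\mathbb Ev_i\ge\mu_i$ for every arm.

**Lemma 2** *There are numerical constants $c_0,\delta_0>0$, with $c_0\delta_0\le1/3$, for which the following holds. Assume $\delta\le\delta_0$, $\alpha b\le4$ and $\Gamma\ge K/(\delta^2\alpha)$, and let $\varepsilon=3K/(\delta^2\alpha^2\Gamma)$. Then*
$$\mathbb E[c+F(w')-F(w)]\le\langle p,\mu\rangle+\varepsilon\qquad\text{if }\alpha b\ge1+c_0\delta,\tag{1}$$
$$\mathbb E[c]\le\langle\tilde p,\mu\rangle+\varepsilon\qquad\text{if }\alpha b\ge3(1+c_0\delta).\tag{2}$$

**Theorem 3 (Poly INF against any adversary)** *Assume $\delta=(K/n)^{1/8}\le\delta_0$. Take $\alpha=1$, $b=1+c_0\delta$ and initial gaps $w_0=\sqrt{(1+\delta)bnK}$, and play the sampled arm. Then $\overline R_n\le(1+O(\delta))\sqrt{nK}$.*

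**Proof** Throughout the game $\Gamma\ge\delta n\ge K/\delta^2$. The final gap of arm $i$ is positive, so $\sum_tv_{i,t}\le w_0+\sum_tc_t$. Initially $F=w_0$, and $F$ is always positive. Summing (1) therefore gives
$$2\overline R_n\le2w_0+3K/\delta^3=(2+O(\delta))W.\qquad\blacksquare$$

## 3. Screened INF

### 3.1 The Idea

The following description is informal. The forecaster runs the update of Figure 1 with a small sampling rate, and uses $\tilde p$ as a baseline. It can *promote* an arm by making its gap small. From then on the baseline has little regret against that arm, provided that few arms are promoted.

Promotions are decided by nonnegative counters. An arm with counter $Y$ is played with probability $Y/K$, and is promoted when $Y$ becomes large. Measure time in units of $n$, and let $X$ be the lead of the arm over the baseline in units of $W$. The counter imitates the branching diffusion with immigration
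$$dY=\gamma\big(Y\,dX+\sqrt Y\,dZ+\rho\,dt\big),$$
where $Z$ is a Brownian motion and $\gamma$ is large.

If $X$ does not respond to $Z$, the arm escapes promotion with probability at most about $e^{-2\rho X}$. The regret before promotion is then at most $1/(2\rho)$. Since the counters cannot become negative, playing according to them costs at most the injected mass $\rho$. The sum $\rho+1/(2\rho)$ equals $\sqrt2$ for $\rho=1/\sqrt2$. Restarting the counters costs only about $(\log\gamma)/\gamma$, so they can be restarted before the adversary reacts.

The difficulty is to keep the total probability below one. An exact normalization would make $X$ depend on the noise of the counter itself. We therefore split each counter into several parts, and let only a small random selection of these parts influence the normalization.

The counters are related to the penalized bandit algorithm of Lamberton and Pagès (2008) and to the fixed-share update of Herbster and Warmuth (1998). Their analysis adapts the classical Riccati equation for the Laplace transform of a branching process with immigration (Kawazu and Watanabe, 1971).

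### 3.2 The Policy and Its Regret

Fix a small $\sigma>0$, write $\ell=\log\Lambda$, and set
$$\rho=\frac1{\sqrt2},\quad A=\frac8{\sqrt\sigma},\quad B=\frac A\sigma,\quad \gamma=\frac\Lambda{\ell^3},\quad L=\frac\gamma{\sigma^5},\quad Q=\lceil\ell^{3/2}\rceil,\quad d_0=\Big\lceil\frac{n\ell^5}\Lambda\Big\rceil .$$

Screening proceeds in *periods*. At the start of a period, the old counters are discarded, each arm receives $Q$ open counters of value $1/(2Q)$, and a panel is drawn. A *panel* consists of one open counter per arm, chosen uniformly and independently. If each arm has $q$ open counters, the *load* and its estimate are
$$u=\frac1K\sum_{\text{open counters}}s,\qquad \hat u=\frac qK\sum_{\text{panel counters}}s,$$
where $s$ denotes the value of a counter.

> Set all gaps to $AW$ and start a period. In each round $t$:
>
> (1) Draw at most one of the following events, with the stated probabilities. If no arm is prescribed, play from $\tilde p$.
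>
> - (a) For each arm $i$, with probability $\sigma p_i$: play $i$, which counts as sampled in Figure 1.
> - (b) For each arm $i$, with probability $\sigma\tilde p_i$: play $i$ and set $\hat\beta_t=\mu_{i,t}/\sigma$.
> - (c) For each open counter, with probability $s/K$: play its arm $i$. Its jump is $\zeta=\Delta\mu_{i,t}$ if $s\ge\Delta^{2/3}$, and $\zeta=\Delta(1+\mu_{i,t})$ otherwise.
> - (d) For each open counter with $s<\Delta^{2/3}$, with probability $\gamma/W$: its jump is $\zeta=-s/\gamma$.
> - (e) For each panel counter, with probability $\sigma qs/K$: play its arm.
>
> The jumps and $\hat\beta_t$ are zero unless assigned above.
>
> (2) Update the gaps as in Figure 1, with $\alpha=\sigma$, $\delta=\delta_0$ and $b=4/\sigma$. An arm whose gap exceeds $BW$ for the first time is *reset*: its gap is lowered to $AW$.
>
> (3) Update every open counter by
> $$s\leftarrow s+\gamma\Big(\zeta-\frac{s\hat\beta_t}W+\frac\rho{Qn}\Big).\tag{3}$$
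> Each counter with $s\ge L$ is set to zero, and its arm is *promoted*: $w_i\leftarrow\min(w_i,\sigma W)$. If now $u>1-5\sigma$, screening *fails*.
>
> (4) If $\hat u\ge1-7\sigma$, raise an *alarm* and close the panel counters.
>
> (5) If the period has lasted $d_0$ rounds or has had $\lceil\sigma Q\rceil$ alarms, start a new period. Otherwise, after an alarm, draw a new panel. If this panel has $|\hat u-u|>\sigma$, screening fails. If it passes this test and has $\hat u>1-8\sigma$, apply a *tax*: multiply all open counters by $1-5\sigma$.
>
> (6) Let $\Sigma=\gamma^{-1}\big(\frac LK\,\#\text{promotions}+\sigma^2\,\#\text{alarms}\big)$, counted with multiplicity from the start of the game. If $\Sigma\ge B$, screening is *completed*.
>
> Once screening has failed or is completed, the counters are discarded for good, and only (1) and (2) are performed.

Figure 2: Screened INF.

Since $\gamma=o(\log(n/K))$, we have $e^{O(\gamma)}\Delta^a\to0$ for every fixed $a>0$. For large games the counters therefore stay nonnegative. The events in step (1) have total probability at most
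$$2\sigma+u+\sigma\hat u+Q\gamma\Delta\le1-\sigma,$$
so the policy is well defined.

**Theorem 4 (Screened INF against slow adversaries)** *For every sufficiently small $\sigma>0$, uniformly over adversaries with delay at least $d_0$, Screened INF satisfies*
$$\overline R_n\le\Big(\frac1{\sqrt2}+70\sqrt\sigma+o(1)\Big)\sqrt{nK}.$$

Theorem 1 follows from Theorem 3, from Theorem 4 with $\sigma\to0$, and from Theorems 5 and 6 in Appendix B.

## Appendix A. Proof of Lemma 2

**First step: Derivatives.** For $V\in\mathbb R^K$ and $\Gamma>0$, let $C>\max_iV_i$ solve $\sum_i(C-V_i)^{-2}=1/\Gamma$. Put $w_i=C-V_i$ and $\Psi=C+\Gamma S_1$. Then $c$ and $c+F(w')-F(w)$ are the increments of $C$ and $\Psi$ when $(V,\Gamma)$ moves to $(V+v,\Gamma-b)$. With $H=S_2^2/S_3$, implicit differentiation gives
$$\partial_i\Psi=p_i,\qquad \partial_i^2\Psi=\frac{2p_i(1-\tilde p_i)}{w_i},\qquad \partial_\Gamma\Psi=S_1,$$
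$$\partial_iC=\tilde p_i,\qquad \partial_i^2C=3\Big(\frac{\tilde p_i}{w_i}-\frac{2\tilde p_i^2}{w_i}+\frac{\tilde p_i^2S_4}{S_3}\Big),\qquad \partial_\Gamma C=\frac H2 .$$
We have $\partial_i^2C\ge0$, because $S_4/S_3\ge\tilde p_i/w_i$.

**Second step: Stability of the gaps.** We perform the update in three moves, and use the inequality $w_i^{-2}w_j^{-1}\le S_3$.

1. Add the estimates of the near arms. At most one of them is nonzero, and it satisfies $|v_i|\le\delta w_i$. Since $|\partial_i\log w_j|\le1/w_i$ for all $j$, every gap changes by a factor $1+O(\delta)$.
2. Add $1$ to the far arms. Every gap changes by at most $1$, and all gaps are at least $\sqrt\Gamma\ge1/\delta$.
3. Decrease $\Gamma$ by $b$. Here $\partial_\Gamma\log w_j=S_2/(2\Gamma S_3w_j)\le K/(2\Gamma)$, and $Kb/\Gamma\le4\delta^2$.

Along the whole path, the quantities $p_i$, $\tilde p_i$, $p_i/w_i$, $S_1$, $H$ and the three terms of $\partial_i^2C$ thus stay within a factor $\kappa=1+O(\delta)$ of their initial values. Choose $c_0$ and $\delta_0$ so that $\kappa^2\le1+c_0\delta\le4/3$.

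**Third step: Summing the three moves.** A near arm has $\mathbb Ev_i=\mu_i$ and $\mathbb Ev_i^2\le1/(\alpha p_i)$. By Taylor's formula, the first move increases $\Psi$ by at most $\sum_{\rm near}p_i\mu_i+\kappa S_1/\alpha$ in expectation. For $C$, the first-order term is $\sum_{\rm near}\tilde p_i\mu_i$ and the remainder is at most
$$\sum_i\frac3{2\alpha p_i}\Big(\frac{\kappa\tilde p_i}{w_i}-\frac{2\tilde p_i^2}{\kappa w_i}+\frac{\kappa\tilde p_i^2S_4}{S_3}\Big)=\frac{3S_2}{2\alpha}\Big(\frac{\kappa S_2}{S_3}-\frac{2S_5}{\kappa S_3^2}+\frac{\kappa S_4^2}{S_3^3}\Big)\le\frac{3\kappa H}{2\alpha}.$$
We extended the sum to all arms, its terms being nonnegative, and used $S_4^2\le S_3S_5$.

The third move decreases $\Psi$ by at least $bS_1/\kappa$, and $C$ by at least $bH/(2\kappa)$. Under the conditions in (1) and (2), this cancels the respective remainders.

The far arms have $p$-mass at most $\varepsilon/3$. Their $\tilde p$-mass is no larger, since $\tilde p_i/p_i$ decreases with $w_i$. The second move therefore costs at most $\kappa\varepsilon/3$. Extending the first-order sums to all arms costs at most $\varepsilon/3$. ∎

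## Appendix B. Lower Bounds

In both proofs we fix a forecaster and $\eta\in(0,1)$, and set $\tau_t=1+\eta-t/n$. The rewards $\mu_{i,t}$ are signs, conditionally independent given the past, so it suffices to specify their means. Error terms are uniform in $t$ and in the forecaster.

**Theorem 5** *If $d=o(n)$, then $\mathcal R(n,K,d)\ge(1-o(1))\sqrt{nK/2}$.*

**Proof**

**First step: Nested adversaries.** Fix an integer $k_0$, and draw arms $j_1,\dots,j_{k_0}$ uniformly without replacement. Let $a_t=\Delta/(\sqrt2\,\tau_t)$. Under $\mathbb P_k$, for $0\le k\le k_0$, the arms $j_1,\dots,j_k$ are *special* and the others have mean zero. A special arm has mean $2a_t$ if it appears at most $n/\sqrt K$ times among $I_1,\dots,I_{t-d}$, and mean $a_t$ otherwise. Given the special arms, this adversary has delay $d$.

Let $E_{k,t}$ be the event that $j_k$ appears at most $n/\sqrt K$ times among $I_1,\dots,I_{t-1}$. Put
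$$y_{k,t}=\mathbb P_k(E_{k,t}),\qquad u_{k,t}=\mathbb P_k(I_t\text{ is not special}).$$
The expected reward of $j_k$ in round $t$ is at least $a_t(1+y_{k,t})$. Each special arm is played at its higher mean at most $n/\sqrt K+d=o(n)$ times. The forecaster's expected reward is thus at most $\sum_ta_t(1-u_{k,t})+o(W)$. For $k\ge1$ this gives
$$2\sup\overline R_n\ge\sum_ta_t(y_{k,t}+u_{k,t})-o(W).\tag{4}$$

**Second step: Comparing consecutive adversaries.** Under $\mathbb P_{k-1}$, given the special arms, $j_k$ is uniform among the other arms and independent of the play. Hence $\mathbb P_{k-1}(E_{k,t})=1-o(1)$. Consider the joint law of the $j$'s and of the plays and observations before round $t$. By the chain rule, its Kullback-Leibler divergence from $\mathbb P_{k-1}$ to $\mathbb P_k$ is at most
$$\sum_{s<t}\frac{u_{k-1,s}}{2(K-k+1)}\log\frac1{1-4a_s^2}=\frac1n\sum_{s<t}\frac{u_{k-1,s}}{\tau_s^2}+o(1).$$
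We apply the data processing inequality to $E_{k,t}$, as in Garivier et al. (2019). The divergence between Bernoulli laws with parameters $z$ and $y$ is at least $z\log(1/y)$ minus the entropy of $z$. Therefore
$$\log y_{k,t}\ge-\frac1n\sum_{s<t}\frac{u_{k-1,s}}{\tau_s^2}-o(1).$$
Using $y\ge\tau(1-\log\tau+\log y)$ and $(n-s)/n\le\tau_s$, we obtain
$$\sum_ta_ty_{k,t}\ge\frac W{\sqrt2}\int_\eta^{1+\eta}(1-\log\tau)\,d\tau-\sum_ta_tu_{k-1,t}-o(W).$$

**Third step: Averaging.** Insert this in (4) and average over $k=1,\dots,k_0$. The terms in $u$ telescope, which leaves
$$\frac{2\sup\overline R_n}W\ge\frac1{\sqrt2}\int_\eta^{1+\eta}(1-\log\tau)\,d\tau-\frac1{\eta k_0}-o(1).$$
Let $k_0\to\infty$ and then $\eta\to0$. The integral tends to $2$. ∎

The next proof uses the square-root potential, on which the upper bound of Lattimore and Szepesvári (2019) also rests.

**Theorem 6** *If $d=o(n/K)$, then $\mathcal R(n,K,d)\ge(1-o(1))\sqrt{nK}$.*

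**Proof**

**First step: The adversaries.** Set $x_{i,t}=1$ for $t\le1$, and define
$$\bar x_{i,t}=x_{i,t-d+1},\qquad a_{i,t}=\frac\Delta{\sqrt{\tau_t\bar x_{i,t}}}\,\mathbb 1\{\eta\le\bar x_{i,t}\le1/\eta\}\le\frac\Delta\eta .$$
For $i=I_t$, let $x_{i,t+1}=x_{i,t}(1+a_{i,t}\mu_{i,t})/(1-a_{i,t}\mu_{i,t})$. The other coordinates do not change.

Under $\mathbb P_0$, every arm $i$ has mean $-a_{i,t}$. Under $\mathbb P_j$, arm $j$ has mean $+a_{j,t}$ instead. These adversaries have delay $d$. The variable $x_{j,t}$ is the density of $\mathbb P_j$ with respect to $\mathbb P_0$ on the forecaster's history up to the choice of $I_t$. Under $\mathbb P_0$, the factor in the update has mean $1$ and variance $4a^2/(1-a^2)$, and its square root has mean $\sqrt{1-a^2}$.

Let $m_t=\frac1K\sum_jx_{j,t}$. Averaging over $j$ the regret against arm $j$ under $\mathbb P_j$ gives
$$2\sup\overline R_n\ge\sum_t\mathbb E_0\Big[\frac1K\sum_jx_{j,t}a_{j,t}+m_ta_{I_t,t}-\frac2Kx_{I_t,t}a_{I_t,t}\Big].\tag{5}$$

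**Second step: The effect of the delay.** Let $\varrho_t^2=\sum_i(x_{i,t}/\bar x_{i,t}-1)^2$. For $s$ running from $t-d+1$ to $t$, the ratios $x_{i,s}/\bar x_{i,t}$ are martingales, and only one of them moves in each round. Each round therefore multiplies the expectation of $1+\sum_i(x_{i,s}/\bar x_{i,t}-1)^2$ by at most $1+O(\Delta^2)$. Since $d\Delta^2\to0$, we get $\mathbb E_0\varrho_t^2=o(1)$.

We have $x_{i,t}a_{i,t}\le(1+\varrho_t)\Delta/\eta$. Hence the martingale $m_t$, which has mean $1$, has variance $O(n\Delta^2/K^2)=o(1)$. The last two terms in (5) thus have expectation $\mathbb E_0a_{I_t,t}+o(\Delta)$.

**Third step: Telescoping.** Let $M_t=\frac1K\sum_j\mathbb E_0\sqrt{x_{j,t}}$. This sequence is nonincreasing and $M_1=1$. From $\sqrt{x_{i,t}}\,a_{i,t}\le(1+\varrho_t)\Delta/\sqrt{\tau_t}$ we deduce
$$2W\sqrt{\tau_t}\,(M_t-M_{t+1})=\frac{2\sqrt{\tau_t}}\Delta\,\mathbb E_0\Big[\sqrt{x_{I_t,t}}\Big(1-\sqrt{1-a_{I_t,t}^2}\Big)\Big]\le\mathbb E_0a_{I_t,t}+o(\Delta).$$
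The martingale property gives $\mathbb E_0x_{j,t}a_{j,t}=\mathbb E_0\bar x_{j,t}a_{j,t}$. Moreover $\sqrt x\le\sqrt\eta\,(1+x)$ outside $[\eta,1/\eta]$. So the first term in (5) has expectation at least $\Delta(M_t-2\sqrt\eta)/\sqrt{\tau_t}$.

Finally, $1/(n\sqrt{\tau_t})\ge2(\sqrt{\tau_{t-1}}-\sqrt{\tau_t})$. Therefore
$$\frac{2\sup\overline R_n}W\ge2\sum_t\big(\sqrt{\tau_{t-1}}M_t-\sqrt{\tau_t}M_{t+1}\big)-4\sqrt\eta-o(1)\ge2-6\sqrt\eta-o(1).$$
Letting $\eta\to0$ concludes the proof. ∎

## Appendix C. Proof of Theorem 4

We condition on the adversary's private randomization and fix an arm $*$. Constants in $O(\cdot)$ may depend on $\sigma$, but not on the adversary or on $*$. The delay enters through one fact: at the start of a period, the rewards of the next $d_0$ rounds are already determined.

Write $\beta_t=\langle\tilde p_t,\mu_t\rangle$, which is the conditional mean of $\hat\beta_t$. The jump of a counter of arm $i$ with value $s$ satisfies, conditionally on the past,
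$$\mathbb E\zeta=\frac{s\mu_{i,t}}W,\qquad \mathbb E\zeta^2\le\frac{s+5\Delta^{1/3}}n,\qquad |\zeta|\le\Delta^{2/3}.\tag{6}$$

In one round $\Sigma$ grows by at most $2/\gamma$, so $\Sigma\le B+1$ throughout. For small $\sigma$, this gives the deterministic bounds
$$\#\text{promotions}\le\frac{\sigma^2K}{A^2},\qquad \#\text{alarms}=O(\gamma),\qquad \#\text{periods}\le\frac n{d_0}+O\Big(\frac\gamma Q\Big)=O\Big(\frac\gamma{\ell^{3/2}}\Big).\tag{7}$$

Let $P_{\rm r}$ be the probability that $*$ is reset, and $P_{\rm c}$ the probability that screening is completed. Define the total tax and the normalized regret of the baseline by
$$\Theta=\frac{\#\text{taxes}}\gamma\log\frac1{1-5\sigma},\qquad R=\frac1W\,\mathbb E\sum_t(\mu_{*,t}-\beta_t).$$

### C.1 The Baseline

**Lemma 7** *For every stopping time $T$,*
$$\mathbb E\sum_{T<t\le n}(\mu_{*,t}-\beta_t)\le\mathbb E\big[w_{*,T+1}\mathbb 1\{T\le n\}\big]+o(W),\tag{8}$$
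*where $w_{*,T+1}$ is the gap at the end of round $T$. Moreover,*
$$R\le A-(B-A)P_{\rm r}+o(1),\qquad \mathbb E\sum_t\big(\mu_{*,t}-\langle p_t,\mu_t\rangle\big)\le4AW+o(W).\tag{9}$$

**Proof** The initial value of $\Gamma$ is $\Gamma_1=A^2n=64n/\sigma$, and $\Gamma$ never increases. A reset or a promotion maps $\Gamma$ to $\Gamma/(1+z\Gamma)$ for some $z\ge0$. By (7), these values of $z$ sum to at most
$$\frac K{(AW)^2}+\frac{\sigma^2K}{A^2(\sigma W)^2}=\frac2{\Gamma_1}.$$
These maps are increasing and $1$-Lipschitz, and the updates subtract $nb=\Gamma_1/16$ in total. Hence $\Gamma\ge\Gamma_1/3-\Gamma_1/16\ge\Gamma_1/4$ throughout. Both parts of Lemma 2 apply, and their errors sum to $O(K)=o(W)$.

The final gap of $*$ is positive. It equals $w_{*,T+1}+\sum_{t>T}(c_t-v_{*,t})$, less the amounts removed by later resets and promotions. Together with (2), this gives (8). Taking $T=0$, and noting that a reset removes at least $(B-A)W$, gives the first part of (9).

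For the second part we use (1). Initially $F=AW$. Lowering a gap to the value $z$ increases $F$ by at most $\Gamma_1/z$. Resets and promotions thus add at most $AW+\sigma W$ to $F$. With the initial gap $AW$, the total is at most $4AW$. ∎

### C.2 Failures Are Rare

**Lemma 8** *Screening fails with probability $o(1)$.*

**Proof** Consider counter values below $L$ with $u\le1$, and a panel independent of them. Then $\hat u$ has mean $u$ and is a sum of independent variables in $[0,QL/K]$. Bernstein's inequality gives
$$\mathbb P(|\hat u-u|>\sigma)\le2\exp\Big(-\frac{\sigma^2K}{3QL}\Big)\le2\exp\Big(-\frac{\sigma^7\ell^{3/2}}6\Big)=o(1/\gamma).\tag{10}$$
This bounds the probability that a given panel causes a failure in step (5). A panel that does not cause one starts with $u\le1-7\sigma$, after the possible tax.

For failures in step (3), condition on the history just before a panel is drawn. For each of the two possible decisions, tax or no tax, let the counters and gaps evolve without any further alarm. Stop when $u\ge1-6\sigma$, or when the period or the screening ends.

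Neither of these two evolutions depends on the panel. Indeed, the events (e) change no counter and no gap, and the rewards of the period are already determined. So (10) applies at both stopping times.

The load increases by $o(1)$ per round. Hence, except with probability $o(1/\gamma)$, the panel raises its alarm before $u$ can exceed $1-5\sigma$. By (7) there are $O(\gamma)$ panels, and a union bound concludes the proof. ∎

### C.3 The Cost of Screening

Let $\pi_{i,t}$ be the total probability of the events (c) and (e) of arm $i$ in round $t$. Put $G_t=\sum_i\pi_{i,t}(\mu_{i,t}-\beta_t)$. The conditional mean of the forecaster's reward $\mu_{I_t,t}$ is then
$$\sigma\langle p_t,\mu_t\rangle+(1-\sigma)\beta_t+G_t.\tag{11}$$

**Lemma 9** *We have*
$$\frac1W\,\mathbb E\sum_tG_t\ge BP_{\rm c}+(1-14\sigma)\,\mathbb E\Theta-(1+\sigma)\rho-o(1).$$

**Proof** Let $\Phi=u+\sigma\hat u\ge0$, with $\Phi=0$ when the counters are discarded. By (6), the conditional mean increase of $\Phi$ under the update (3) is at most
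$$\gamma\Big(\frac{G_t}W+\frac{(1+\sigma)\rho}n\Big).$$
Starting a period increases $\Phi$ by at most $1$. The remaining operations decrease it:

- A promotion lowers $u$ by at least $L/K$.
- An alarm, together with step (5), lowers $\sigma\hat u$ by at least $\sigma^2$. Indeed, either the counters are discarded or we end with $\hat u\le1-8\sigma$, because $(1-4\sigma)(1-5\sigma)\le1-8\sigma$.
- A tax occurs only when $u\ge1-9\sigma$. It lowers $u$ by at least $5\sigma(1-9\sigma)\ge(1-14\sigma)\log\frac1{1-5\sigma}$.

Since $\Phi$ ends nonnegative, its increments under (3) sum to at least
$$\gamma\Sigma+(1-14\sigma)\gamma\Theta-\#\text{periods}.$$
Take expectations, divide by $\gamma$, and use (7) and $\mathbb E\Sigma\ge BP_{\rm c}$. ∎

### C.4 The Regret before Promotion

**Lemma 10** *We have $R\le\rho+4\sigma+\mathbb E\Theta+BP_{\rm c}+AP_{\rm r}+o(1)$.*

**Proof**

**First step: A run without the private counters.** Consider a period, condition on the history at its start, and number its rounds from $1$. Draw in advance a uniform ordering of the counters of each arm, so that the $k$-th panel consists of the $k$-th counters. Only the first $\lceil\sigma Q\rceil$ counters of an arm can ever enter a panel. Call the other counters of $*$ *private*. They form a fraction $\lambda\in[1-2\sigma,1]$ of its counters. Let $Y_t$ be their sum at the start of round $t$, so that $Y_1\ge1/4$. Set
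$$D=\frac1{2\lambda\rho}=\frac\rho\lambda\le\rho+2\sigma.$$

Realize the draw in step (1) with a uniform variable $\xi_t\in[0,1]$. The events (c) and (d) of the private counters have total probability at most $QL/K+Q\gamma/W=o(1)$, and we place them in $[0,\sigma]$. We place the other events in $(\sigma,1]$ in a fixed order, with the events (e) last. Let
$$k_t=\sigma^{-1}\mathbb 1\{\xi_t\le\sigma\},$$
and let $\mathcal G$ be generated by the orderings and by all the variables $\max(\xi_t,\sigma)$.

Define a *ghost* run of the period with the same variables. It has no private counters, but uses the same value of $q$. It omits the events (e) and the test $|\hat u-u|>\sigma$. The ghost run is $\mathcal G$-measurable. Until a private counter reaches $L$ or the real screening stops, the two runs have the same gaps, non-private counters, alarms and taxes. The ghost screening cannot stop before then, since it has the same $\Sigma$ and a smaller load.

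Take $\hat\beta_t$ from the ghost run. Let $f_t=1-5\sigma$ if it applies a tax in round $t$, and $f_t=1$ otherwise. Define
$$x_t=\frac{k_t\mu_{*,t}-\hat\beta_t}W,\qquad X_t=\sum_{s\le t}\Big(x_s+\frac{\log f_s}\gamma\Big).$$
Let $r$ be the first round in which $|X_t|\ge B$, or the last round of the ghost period if there is none.

Let $T$ be the first round of the game in which one of the following occurs:

- $*$ is promoted or reset;
- screening fails or is completed;
- $|X_t|\ge B$ in the current period.

Put $T=\infty$ if there is no such round. We only consider periods that start no later than $T$. In the numbering of such a period, let $y_t=\mathbb P(T>t\mid\mathcal G)$, so that $y_0=1$.

**Second step: A backward Riccati equation.** Call a quantity *negligible* if it is at most $e^{O(\gamma)}\Delta^{1/4}$. Such a quantity is $o(1/\gamma)$. Below, $\nu$ denotes a negligible quantity that may change from line to line.

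Fix $t_1<r$. Define backward the $\mathcal G$-measurable numbers
$$\theta_{t_1+1}=\frac1{\gamma QL},\qquad \vartheta_t=f_t\theta_{t+1},\qquad \theta_t=\vartheta_t\Big(1+\gamma x_t-\frac{\vartheta_t\gamma^2k_t}{2n}\Big).$$
By backward induction, the last bracket is $1+o(1)$ and
$$0<\theta_t\le\theta_{t_1+1}e^{\gamma(X_{t_1}-X_{t-1})}\le e^{2B\gamma}.$$

On $\{T\ge t\}$, the update (3) turns $Y_t$ into
$$Y'_t=Y_t+\gamma\Big(\zeta-\frac{Y_t\hat\beta_t}W+\frac{\lambda\rho}n\Big),$$
where $\zeta$ is the total jump of the private counters. Given $\mathcal G$ and the past, the probabilities of their events are multiplied by $k_t$. Thus (6) gives
$$\mathbb E\zeta=\frac{k_tY_t\mu_{*,t}}W,\qquad \mathbb E\zeta^2\le\frac{k_t(Y_t+5Q\Delta^{1/3})}n .$$
We have $Y_t\le QL$, and $e^{-z}\le1-z+z^2/2+|z|^3$ for $|z|\le1$. It follows that
$$\mathbb E\big[e^{-\vartheta_tY_t'}\mid\mathcal G,\text{ past}\big]\le\exp\Big(-\theta_tY_t-\frac{\gamma\vartheta_t}{2Dn}+\frac\nu n\Big).$$
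On $\{T>t\}$ we have $\theta_{t+1}Y_{t+1}=\vartheta_tY'_t$. Iterating, and using $\theta_{t_1+1}Y_{t_1+1}\le1/\gamma$, we obtain
$$\log y_{t_1}\le\frac1\gamma-\frac{\theta_1}4-\frac\gamma{2Dn}\sum_{t\le t_1}\vartheta_t+\nu.\tag{12}$$
On the other hand, take logarithms in the recursion and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. This yields
$$\frac\gamma{2n}\sum_{t\le t_1}\vartheta_tk_t\ge X_{t_1}-\frac{\log(\theta_1\gamma QL)}\gamma-2\gamma\sum_{t\le r}x_t^2-\nu.\tag{13}$$

To compare the two sums, note that $|\vartheta_{t+1}-\vartheta_t|\le e^{O(\gamma)}/W$, except in at most $Q$ taxed rounds. Cut the rounds into blocks of length $h=\lceil\sqrt W\rceil$. Then
$$\frac\gamma n\Big|\sum_{t\le t_1}\vartheta_t(k_t-1)\Big|\le e^{O(\gamma)}\Big(\frac1n\sum_{\text{blocks}}\Big|\sum_{t\in\text{block}}(k_t-1)\Big|+\frac hW+\frac{(Q+1)h}n\Big),$$
where the sum runs over the first $\lfloor n/h\rfloor$ blocks. The right-hand side does not depend on $t_1$. The $k_t$ are independent, bounded and of mean one, so its expectation is at most $e^{O(\gamma)}W^{-1/4}$, which is negligible.

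Now combine (12) and (13). Use $\gamma^{-1}\log\theta_1\le D\theta_1/4$, $\log(\gamma QL)=O(\ell)$ and $X_t\le X_{t-1}+O(1/W)$. We find
$$X_t\le\omega-D\log y_{t-1}\qquad\text{for }1\le t\le r,\tag{14}$$
where $\omega\ge0$ is $\mathcal G$-measurable and
$$\mathbb E\omega\le O(\ell/\gamma)+2\gamma\,\mathbb E\sum_{t\le r}x_t^2.\tag{15}$$

**Third step: One period.** Write $y=y_{r-1}$, with $0\log0=0$. Then
$$\mathbb E[X_{T\wedge r}\mid\mathcal G]=\sum_{t<r}(y_{t-1}-y_t)X_t+yX_r .$$
By (14), the sum is at most
$$\omega(1-y)-D\int_y^1\log z\,dz=\omega(1-y)+D(1-y+y\log y),$$
and $yX_r\le\omega y-Dy\log y$. Hence $\mathbb E[X_{T\wedge r}\mid\mathcal G]\le\omega+D(1-y)$.

We add a penalty $B$ on the event $\mathcal E=\{T=r,\ |X_r|\ge B\}$, and distinguish two cases.

- If $X_r\le-B$, then $y(X_r+B)\le0$, so the same bound holds.
- If $X_r\ge B$, then $T\le r$ surely, and $y\le e^{(\omega-B)/D}$ by (14). If $\omega\le B/2$, this gives $By\le Be^{-B/2}\le\sigma$. Otherwise $By\le2\omega$.

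In all cases,
$$\mathbb E\big[X_{T\wedge r}+B\mathbb 1_{\mathcal E}\mid\mathcal G\big]\le(D+\sigma)\,\mathbb P(T\le r\mid\mathcal G)+3\omega.\tag{16}$$

**Fourth step: Summing over the periods.** The time $T$ falls in at most one period. Given the past, and no longer given $\mathcal G$, the variable $x_t$ has second moment $O(1/W^2)$. On $\{T\ge t\}$ its mean is $(\mu_{*,t}-\beta_t)/W$.

The ghost periods under consideration are disjoint. By (7) and (15), the total expectation of their variables $\omega$ is
$$O(\ell^{-1/2})+O(\gamma/K)=o(1).$$
The ghost taxes and the real taxes coincide before round $T$. Let $P_{\rm e}$ be the probability that $\mathcal E$ occurs in some period. Summing (16) and using optional stopping gives
$$\frac1W\,\mathbb E\sum_{t\le T\wedge n}(\mu_{*,t}-\beta_t)\le D+\sigma+\mathbb E\Theta-BP_{\rm e}+o(1).$$

At the end of round $T$, the gap of $*$ is at most $\sigma W$ if it was promoted, at most $AW$ if it was reset, and at most $BW$ in any case. By (8) and Lemma 8,
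$$\frac1W\,\mathbb E\sum_{T<t\le n}(\mu_{*,t}-\beta_t)\le\sigma+AP_{\rm r}+BP_{\rm c}+BP_{\rm e}+o(1).$$
Adding the last two inequalities proves the lemma. ∎

### C.5 Conclusion

Split $(1-\sigma)R=(1-14\sigma)R+13\sigma R$. Apply Lemma 10 to the first term and (9) to the second. Since $13\sigma(B-A)\ge A$, the terms in $P_{\rm r}$ have a nonpositive sum, and
$$(1-\sigma)R\le\rho+4\sigma+13\sigma A+(1-14\sigma)\,\mathbb E\Theta+BP_{\rm c}+o(1).$$
By (11), the second part of (9) and Lemma 9,
$$\frac1W\,\mathbb E\sum_t(\mu_{*,t}-\mu_{I_t,t})\le2\rho+5\sigma+17\sigma A+o(1)\le\sqrt2+140\sqrt\sigma+o(1).$$
The bound is uniform in the arm $*$ and in the adversary. Dividing by two gives Theorem 4. ∎
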